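# Provable Emergence of Hierarchical Concept Structure in Jointly Trained CLIP Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

CLIP text embeddings tend to place a concept closer to its descendants in a taxonomy than to concepts on other branches, a property called *Hierarchical Angular Separation* (HAS). The existing explanation derives HAS from frozen image embeddings that are already hierarchical, with a large ridge penalty in place of normalization. We prove that the CLIP objective creates HAS by itself. We train both modalities on the unit sphere with symmetric InfoNCE and assume nothing about image geometry. On a wide balanced taxonomy with branching factor $b$, exact HAS appears at every global minimizer at an inverse temperature of order $\log b$, and this order is optimal. Temperature does not act monotonically: HAS can be lost and then regained, and we locate both transitions up to constants. In the logarithmic regime, HAS persists for almost all triplets on nearly balanced irregular trees, in logarithmic dimension, and at approximate minimizers. At zero temperature we give the minimizer in closed form for every balanced tree. On deep wide trees, the learned image prototypes violate HAS while the text satisfies it exactly.

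## 1 Introduction

CLIP learns unit-norm image and text embeddings by matching images to captions [1]. No taxonomy appears in its loss. Nevertheless, Nguyen, Ding, MacDonald and Vidal [2] found that its embeddings approximately satisfy HAS with respect to WordNet.

They explain this by *transfer*. An image of a labrador may be captioned `labrador`, `dog` or `animal`. With frozen images and strong ridge regularization, each text embedding is close in direction to the mean of its images. Text violations of HAS are then bounded by image violations and near-violations. Their analysis leaves open the normalized objective, joint training, and how exact HAS can arise.

We therefore ask: *does the CLIP loss itself select a hierarchical geometry?* The answer is not apparent, because the loss never compares two text embeddings.

**Paper Contributions.**

1. **Emergence of exact HAS.** On wide balanced trees, we prove HAS at every global minimizer of the normalized, jointly trained objective in two ranges of temperature. We also show that neither range can be enlarged by more than a constant factor (Theorem 4.1).
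2. **Robustness.** For most triplets, the conclusion requires neither symmetry of the tree, high dimension, nor exact optimization (Theorem 4.3).
3. **A closed form.** On every balanced tree, including binary trees, the zero-temperature minimizer is explicit, does not depend on the caption frequencies, and satisfies HAS (Theorem 4.4).

## 2 Related Work

**Hierarchy in learned representations.** The closest work is [2], from which we take HAS and the ancestor-caption model. Park et al. [3] derive orthogonality between levels from a linear representation hypothesis. Nguyen, Ding and Vidal [4] construct embeddings from nested simplices; we obtain this form as the optimum of the loss. Spectral accounts of hierarchy exist for linear networks [5], next-token prediction [6] and word2vec [7]. In particular, Nava and Wyart [7] show that co-occurrence alone produces coarse-to-fine principal components. These results do not treat normalized InfoNCE or the HAS inequalities.

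**Unconstrained Features Model.** Optimizing embeddings as free variables [8] yields a regular simplex for exclusive balanced classes [9]. For overlapping labels and vanishing ridge penalty, Zhao et al. [10] obtain a maximum-margin problem with equal logits on observed pairs. We use the same principle at low temperature. The HAS gap in our logarithmic regime, however, comes from the correction to that limit.

**Contrastive learning and retrieval.** Bangachev et al. [11] study margins and the modality gap [12] for one-to-one pairs. Logarithmic dimension suffices for hierarchical retrieval [13] and for nearly optimal retrieval margins [14]. Our low-dimensional comparison embedding uses random vectors as in [13]. Those retrieval results concern similarities across the two encoders, while HAS concerns similarities within one.

## 3 Hierarchical Angular Separation under Joint Training

### 3.1 Definition of Hierarchical Angular Separation

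**Hierarchy.** Let $V$ be the nodes of a rooted tree whose $m$ leaves all have depth $L\ge2$. Write $|u|$ for the depth of $u$ and $u_j$ for its ancestor at depth $j$. Two nodes *meet at depth $t$* if their lowest common ancestor has depth $t$. A node $u$ and a leaf $\ell$ are *matched* if $u$ lies on the path from the root to $\ell$.

The tree is *balanced* if every node at depth $j-1$ has $b_j\ge2$ children. We then put $N_0=1$ and $N_j=b_1\cdots b_j$, so that $m=N_L$.

**Definition 3.1 (HAS [2]).** An *anchor* is a node other than the root or a leaf. A node is *off-branch* for $u$ if it is neither in the subtree of $u$ nor an ancestor of $u$. For nonzero vectors $(a_u)_{u\in V}$, let
$$\operatorname{gap}(u)=\min_{v,w}\big[\cos(a_u,a_v)-\cos(a_u,a_w)\big],$$
where $v$ ranges over strict descendants and $w$ over off-branch nodes. HAS holds if $\operatorname{gap}(u)>0$ at every anchor.

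### 3.2 Setup and Notation

**The objective.** Let $P(u,\ell)$ be the probability of caption $u$ with an image from leaf $\ell$. It is positive exactly on matched pairs. Its marginals are $q_u$ and $p_\ell$, and $p(u)$ is the total mass of the leaves below $u$.

We optimize unit text embeddings $a_u\in\mathbb R^d$ and unit image embeddings $z_\ell\in\mathbb R^d$. Thus the image encoder recognizes the leaf but does not know which caption was drawn. At inverse temperature $\beta>0$, put
$$\sigma_{u\ell}=\beta\langle a_u,z_\ell\rangle,\qquad F_u=\sum_\ell p_\ell e^{\sigma_{u\ell}},\qquad H_\ell=\sum_u q_ue^{\sigma_{u\ell}}.$$
The symmetric InfoNCE loss in its large-batch form [15] is
$$\mathcal L=-\sum_{u,\ell}P(u,\ell)\sigma_{u\ell}+\frac12\sum_uq_u\log F_u+\frac12\sum_\ell p_\ell\log H_\ell.\tag{1}$$
The *excess loss* is $\mathcal E=\mathcal L+I\ge0$, where $I$ is the mutual information of $P$. The *image prototype* $\mu_u$ is the $p$-weighted mean of the $z_\ell$ below $u$.

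**Assumption 3.2 (Level frequencies).** On matched pairs, $P(u,\ell)=\pi_{|u|}p_\ell$, where $\pi_0,\dots,\pi_L$ are positive and sum to one.

**Definition 3.3 (Nested-simplex embedding).** On a balanced tree, choose unit vectors $h_u\in\mathbb R^m$ such that distinct siblings at depth $j$ have inner product $-1/(b_j-1)$ and all other distinct nodes are orthogonal. Let $e$ be a unit vector orthogonal to $\mathbb R^m$. Given $\alpha_j\ge0$ with $\sum_{j=0}^L\alpha_j^2=1$, and vectors $c_i=(c_{i0},\dots,c_{ii})$ with $\|c_i\|\le1$, set
$$z_\ell=\sum_{j=0}^L\alpha_jh_{\ell_j},\qquad a_u=\sum_{j=0}^ic_{ij}h_{u_j}+\sqrt{1-\|c_i\|^2}\,e\quad(|u|=i).$$

**Remark 3.4 (Local minimizers).** If $d\ge|V|+m$, every local minimizer of (1) is global. Indeed, (1) is convex in the Gram matrix $X$. The embedding matrix equals $OX^{1/2}$ for some $O$ with orthonormal columns, and $X^{1/2}$ is continuous in $X$.

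## 4 Provable Emergence of Hierarchical Angular Separation

### 4.1 Finite-Temperature Analysis

**Theorem 4.1 (Emergence, Loss and Return of HAS).** Fix $L\ge2$, $r\ge1$ and $\pi$. There are constants $K,\kappa>0$ with the following property. Take a balanced tree with $K\le b\le b_j\le b^r$ for all $j$. Suppose Assumption 3.2 holds with uniform $p$, and let $d>m$. At every global minimizer of (1), the text embeddings satisfy the following at every anchor $u$ of depth $i$.

**(i) Collapse.** If $\beta\le\frac14\log b$ and $i\ge2$, then $u$ has the same embedding as its siblings, so HAS fails.

**(ii) Emergence.** If $K\log b\le\beta\le N_i\log b/K$, then
$$\operatorname{gap}(u)\ge\frac{\kappa\rho_i}{\beta}>0,\qquad\text{where }\rho_i=\min\Big\{\log b,\ \log\frac{N_i\log b}{\beta}\Big\}.$$

**(iii) Loss.** Suppose all $b_j=b$, $\pi_{L-1}>\pi_L$ and $L\ge2i+2$. If $KN_i\log b\le\beta\le m/(KN_i)$, then $\operatorname{gap}(u)\le-\kappa/\beta$.

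**(iv) Return.** If $\beta\ge Km/N_i$, then $\operatorname{gap}(u)\ge\kappa N_i/m$.

The proof is in Appendix B. By (ii), HAS holds on the whole tree for $K\log b\le\beta\le b\log b/K$. At $\beta=\theta\log b$ with $\theta\ge K$ fixed, the gap stays bounded below as $b\to\infty$. Parts (i) and (iii) show that the thresholds in (ii) and (iv) have the right order. The condition $\pi_{L-1}>\pi_L$ says that a labrador is called a `dog` more often than a `labrador`.

**Three effects determine the gap.** The text embedding of $u$ points mostly along $h_u$. The gap therefore depends on the component of each descendant along $h_u$.

- Distant negative images far outnumber nearby ones. Suppressing them gives a descendant a component of order at least $\rho_i/\beta$ along $h_u$. This yields (ii).
- Sibling directions sum to zero, which forces a component of order at least $N_i/m$. This yields (iv).
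- Frequent captions move away from the mean image, along a direction shared by all non-root text embeddings, by an extra amount of order $1/\beta$. When this effect dominates, a frequent off-branch concept overtakes a rare descendant. This yields (iii).

**Corollary 4.2 (The Learned Image Geometry).** In Theorem 4.1, $K$ can be chosen so that every global minimizer with $\beta\ge K\log b$ has these properties.

1. Up to an orthogonal map, it is a nested-simplex embedding with all $\|c_i\|=1$. In particular, $\mu_v-\mu_u\perp\mu_u$ whenever $v$ descends from $u$.
2. It has a modality gap: $\langle a_{\rm root},z_\ell\rangle>0>\langle a_{\rm root},a_u\rangle$ for all leaves $\ell$ and all $u\ne\mathrm{root}$.
3. If $L\ge7$, its image prototypes violate HAS at every anchor of depth $2$.

So for $L\ge7$, exact text HAS at these minimizers cannot follow from bounding text violations by image violations.

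### 4.2 Irregular Trees, Low Dimension and Approximate Minimizers

Fix depths $0\le t<i<k\le L$ and $t<n\le L$. Draw a leaf $\ell\sim p$, and draw $\ell'$ independently from the conditional distribution on the leaves below $\ell_t$. We call $(u,v,w)=(\ell_i,\ell_k,\ell'_n)$ a *random triplet of type* $(i,k,n,t)$. These types include the case in which $w$ is a sibling of $u$.

**Theorem 4.3 (Robust Emergence).** The constants of Theorem 4.1 can be chosen so that, for all $\theta\ge K$ and $f>0$, there is $\varepsilon>0$ with the following property. Let $1/\varepsilon\le b\le b_j\le b^r$ be integers. Take any tree with all leaves at depth $L$, satisfying Assumption 3.2 and
$$b_j^{-1-\varepsilon}\le p(u)/p(u_{j-1})\le b_j^{-1+\varepsilon}\qquad(|u|=j\ge1).$$
Let $\beta=\theta\log b$ and $d\ge\varepsilon^{-1}\log b$. Suppose unit embeddings in $\mathbb R^d$ have $\mathcal E\le(\min\mathcal E)^{1-\varepsilon}$. Then, for each type, with probability at least $1-f$ the node $w$ is off-branch for $u$ and
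$$\cos(a_u,a_v)-\cos(a_u,a_w)\ge\kappa/(2\theta).$$

The proof is in Appendix C. The tree need not have any symmetry, and the dimension is logarithmic in the number of concepts.

### 4.3 Zero-Temperature Analysis

We now drop both the width requirement and Assumption 3.2. On a balanced tree, let $n_0=B_0=1$ and, for $1\le j\le L$ and $\xi\in[0,\frac12]$,
$$n_j=N_j-N_{j-1},\quad B_j=(1-2\xi)(N_j+N_{j-1})+2\xi,\quad W_j=N_j^2(B_j^{-2}-B_{j+1}^{-2}),$$
with the convention $B_{L+1}^{-2}=0$.

**Theorem 4.4 (Closed-Form Minimizer).** Take any balanced tree with $L\ge2$, any $P$ that is positive exactly on matched pairs, and $d>m$. The equation
$$\sum_{j=1}^LW_j(\xi-1/N_j)(1-1/N_j)=1\tag{2}$$
has a solution $\xi\in(0,\frac12)$. As $\beta\to\infty$, all global minimizers converge, up to orthogonal maps, to the nested-simplex embedding with
$$\alpha_j=s\sqrt{\frac{n_j}{B_j}},\qquad c_{ij}=\frac{1/N_i-\xi\mathbf 1[j=0]}{1-\xi}\sqrt{n_jB_j},\qquad s=\Big(\sum_{j=0}^L\frac{n_j}{B_j}\Big)^{-1/2}.\tag{3}$$
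Put $T_i=\xi(\xi-1/N_i)/(1-\xi)^2$. In the limit, every anchor $u$ of depth $i$, descendant $v$ of depth $k$ and off-branch node $w$ satisfy
$$\cos(a_u,a_v)=T_i+(1-T_i)\frac{N_i}{N_k}>T_i>\cos(a_u,a_w).$$
Hence HAS holds at every global minimizer for all sufficiently large $\beta$.

The proof is in Appendix D.

**Limitations.** The transfer bounds of [2] allow arbitrary trees, whereas we need leaves of equal depth and exact or approximate balance. The constants $K,\kappa,\varepsilon$ are not explicit and depend on the depth. We describe minimizers of a population loss with free embeddings, and do not treat finite samples, architectures or convergence rates.

## 5 Conclusion

Ancestor captions are enough for the normalized CLIP objective to create exact text-side HAS, without any prior image geometry. Temperature decides whether it does so. In the logarithmic regime, the hierarchy survives moderate irregularity, low dimension and inexact optimization. Taxonomies with leaves at different depths remain open.

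## References

[1] A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

[2] N. Nguyen, T. Ding, L. E. MacDonald, R. Vidal. Provable cross-modal transfer of hierarchical concept structure in CLIP embeddings. arXiv:2611.17671.

[3] K. Park, Y. J. Choe, Y. Jiang, V. Veitch. The geometry of categorical and hierarchical concepts in large language models. ICLR, 2025.

[4] N. Nguyen, T. Ding, R. Vidal. Hierarchical concept embedding & pursuit for interpretable image classification. arXiv:2602.11448.

[5] A. Saxe, J. McClelland, S. Ganguli. A mathematical theory of semantic development in deep neural networks. PNAS, 2019.

[6] Y. Zhao, C. Thrampoulidis. Geometry of semantics in next-token prediction. arXiv:2505.08348.

[7] A. Nava, M. Wyart. Hierarchical concept geometry in language models emerges from word co-occurrence. arXiv:2605.23821.

[8] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. Sampling Theory, Signal Processing, and Data Analysis, 2022.

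[9] J. Lu, S. Steinerberger. Neural collapse under cross-entropy loss. Applied and Computational Harmonic Analysis, 2022.

[10] Y. Zhao, T. Behnia, V. Vakilian, C. Thrampoulidis. Implicit geometry of next-token prediction. arXiv:2408.15417.

[11] K. Bangachev, G. Bresler, I. Noman, Y. Polyanskiy. Global minimizers of sigmoid contrastive loss. arXiv:2509.18552.

[12] W. Liang et al. Mind the gap: understanding the modality gap in multi-modal contrastive representation learning. NeurIPS, 2022.

[13] C. You et al. Hierarchical retrieval: the geometry and a pretrain-finetune recipe. arXiv:2509.16411.

[14] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556.

[15] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

## A Supporting Lemmas

### A.1 The excess loss

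On matched pairs, let $\mathrm{PMI}=\log\big(P(u,\ell)/(q_up_\ell)\big)$. Under Assumption 3.2 it equals $-\log p(u)$. Define the distributions
$$Q^1=q_up_\ell e^{\sigma_{u\ell}}/F_u,\qquad Q^2=q_up_\ell e^{\sigma_{u\ell}}/H_\ell.$$

**Lemma A.1 (Small excess loss).**

(a) The $Q^1$-mass of the unmatched pairs is at most $2\mathcal E$.

(b) Suppose $\mathcal E\to0$ along a sequence of instances in which $P(\mathrm{root},\ell)/p_\ell$ is bounded below. Then $\log(F_u/F_{\rm root})$ and $\sigma_{u\ell}-\mathrm{PMI}-\log F_{\rm root}$ tend to zero in $P$-probability.

(c) If $\sigma=\mathrm{PMI}+\chi$ on matched pairs for a constant $\chi$, then $\mathcal E\le\sum_{\rm unmatched}q_up_\ell e^{\sigma_{u\ell}-\chi}$.

*Proof.* Expanding gives $2\mathcal E=\mathrm{KL}(P\|Q^1)+\mathrm{KL}(P\|Q^2)$. Part (a) follows from $\mathrm{KL}(P\|Q^1)\ge-\log Q^1(\text{matched})$.

For (b), Pinsker's inequality gives $Q^1/P\to1$ and $Q^2/P\to1$ in probability. So $\sigma-\mathrm{PMI}$, $\log F_u$ and $\log H_\ell$ agree up to $o_P(1)$. Restricting to $u=\mathrm{root}$ gives $\log H_\ell=\log F_{\rm root}+o_P(1)$ for $\ell\sim p$.

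For (c), subtract $\chi$ from all logits, which leaves $\mathcal L$ unchanged. Matched pairs then contribute exactly $1$ to each $F_u$ and $H_\ell$. Apply $\log(1+x)\le x$. ∎

### A.2 Increments along a random path

Draw $\ell\sim p$ and set
$$U_j=\ell_j,\quad A_j=a_{U_j},\quad Z=z_\ell,\quad M_j=\mathbb E[Z\mid U_j],\quad \Delta_0=M_0,\quad\Delta_j=M_j-M_{j-1}.$$
The increments $\Delta_j$ are orthogonal in $L^2$, and $\sum_j\mathbb E\|\Delta_j\|^2=1$.

**Lemma A.2 (Certificate identity).** Suppose $\lambda_i>0$ and $G_{ij}$, for $0\le j\le i\le L$, satisfy
$$\sum_i\lambda_i=1,\qquad\sum_{i\ge j}\lambda_iG_{ij}^2=1\ \text{ for all }j,\qquad\sum_i\lambda_iG_{i0}=0.\tag{4}$$
Put $Y_i=\sum_{j\le i}G_{ij}\Delta_j$. Then all unit embeddings satisfy
$$\sum_i\lambda_i\mathbb E\|A_i-Y_i\|^2=2-2\sum_i\lambda_i\mathbb E\langle A_i,Y_i\rangle.$$

*Proof.* Orthogonality gives $\sum_i\lambda_i\mathbb E\|Y_i\|^2=\sum_j\mathbb E\|\Delta_j\|^2=1$. Expand the square. ∎

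### A.3 Reduction to nested simplices

Take a balanced tree and uniform $p$. The fraction of leaves meeting a depth-$i$ node at depth $t$ is
$$\nu_i(t)=(1-1/b_{t+1})/N_t\quad(t<i),\qquad\nu_i(i)=1/N_i.$$
For $t<i$, the mean embedding of the leaves meeting $U_i$ at depth $t$ is
$$\widetilde M_t=M_t-\Delta_{t+1}/(b_{t+1}-1).\tag{5}$$

For a nested-simplex embedding, put $\delta_{ij}=\beta\alpha_jc_{ij}$ and $G_{ij}=c_{ij}/\alpha_j$, with $G_{ij}=0$ if $\alpha_j=0$. Its logits are
$$\sigma_i(t)=\sum_{j\le t}\delta_{ij}-\mathbf 1[t<i]\frac{\delta_{i,t+1}}{b_{t+1}-1}.\tag{6}$$
Let $F_i=\sum_t\nu_i(t)e^{\sigma_i(t)}$ and $\bar F=\sum_i\pi_iF_i$. Under Assumption 3.2 its loss is
$$\Phi(\alpha,c)=-\sum_i\pi_i\sigma_i(i)+\frac12\sum_i\pi_i\log F_i+\frac12\log\bar F.$$

**Lemma A.3 (Reduction).** Let $d>m$.

(a) Under Assumption 3.2, every global minimizer of (1) has the logits (6) for some minimizer $(\alpha,c)$ of $\Phi$. It satisfies $A_i=\sum_jG_{ij}\Delta_j$ whenever $\|c_i\|=1$.

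(b) Suppose $\|c_i\|=1$ and $\alpha_ic_{ii}\ne0$ for all $i$. Any embedding with logits (6) and with $A_i=\sum_jG_{ij}\Delta_j$ for all $i$ is the nested-simplex embedding, up to an orthogonal map.

*Proof.* (a) Define $\alpha_j^2=\mathbb E\|\Delta_j\|^2$ and $c_{ij}=\mathbb E\langle A_i,\Delta_j\rangle/\alpha_j$, with $c_{ij}=0$ if $\alpha_j=0$. Bessel's inequality gives $\|c_i\|\le1$, with equality only if $A_i=\sum_jG_{ij}\Delta_j$.

Average the logit matrix $\sigma$ over the automorphisms of the tree. By (5), the average $\bar\sigma$ is (6), so it is attainable in $\mathbb R^d$. Convexity and invariance give $\mathcal L(\bar\sigma)\le\mathcal L(\sigma)$, and minimality forces equality.

Log-sum-exp is strictly convex modulo constants. Hence $\sigma-\bar\sigma$ is constant along every row and every column. Its entries sum to zero, so $\sigma=\bar\sigma$. Every feasible $(\alpha,c)$ is attainable, so this one minimizes $\Phi$.

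(b) The relations express each $a_u$ as a fixed linear combination of the $z_\ell$. Since $G_{ii}\neq0$, they can be solved recursively for the increments. So each $z_\ell$ is also a fixed combination of the $a_u$, and the logits determine the whole Gram matrix. The nested-simplex embedding satisfies the same relations, because there $\Delta_j=\alpha_jh_{U_j}$. ∎

## B Proofs for the Finite-Temperature Analysis

Let $(\alpha,c)$ minimize $\Phi$. Except in Section B.5, assume $\beta\ge K\log b$ and put $\tau=\log b/\beta$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L,r,\pi$, and not on $K$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $K\to\infty$. We take $K$ sufficiently large.

### B.1 The leading-order geometry

The function $\varphi(x)=(1+x)^{-2}+L/(1-x^2)$ is strictly convex on $[0,1)$. Its minimizer $x$ is the positive root of $(L+2)x+(L-1)x^2=1$. Put $\gamma=\varphi(x)^{-1/2}$ and, for $i\ge1$,
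$$\alpha_0^*=\frac{\gamma}{1+x},\quad\alpha_i^*=\frac{\gamma}{\sqrt{1-x^2}},\quad c_{00}^*=1,\quad c_{i0}^*=-x,\quad c_{ii}^*=\sqrt{1-x^2}.$$
All other $c^*_{ij}$ are zero.

**Lemma B.1 (Leading order).** We have $(\alpha,c)=(\alpha^*,c^*)+o(1)$. Moreover, $F_i/F_0=1+o(1)$ and $\sigma_i(i)=\sigma_0(0)+\log N_i+o(1)$.

*Proof.* Consider any sequence of instances with $b\to\infty$ and $\tau\to0$. Fix $\zeta\in(0,1)$. Start from $(\alpha^*,(1-\zeta)c^*)$ and add $\log N_i/(\beta\alpha_i^*)$ to each $c_{ii}$. This point is eventually feasible.

Its matched logits are $\mathrm{PMI}+(1-\zeta)\beta\alpha_0^*$, and its unmatched logits are at most $(1-\zeta)\beta(\alpha_0^*-\gamma)$. Since $\zeta$ is arbitrary, Lemma A.1(c) gives $\min\mathcal E\le e^{-\beta(\gamma-o(1))}$.

Lemma A.1(b) now proves the last two claims. Lemma A.1(a) gives $\sigma_i(t)\le\sigma_0(0)-\beta(\gamma-o(1))$ for $t<i$. So any limit point, with $s=\alpha_0c_{00}\le\alpha_0$, satisfies
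$$\sum_{j\le i}\alpha_jc_{ij}=s,\qquad\sum_{j\le t}\alpha_jc_{ij}\le s-\gamma\quad(t<i).$$
For $i\ge1$ this gives $\alpha_ic_{ii}\ge\gamma$ and $\alpha_0c_{i0}\le\alpha_0-\gamma$. In particular $\alpha_0>0$.

Put $x'=\max\{\gamma/\alpha_0-1,0\}$. Then $0<c_{ii}^2\le1-x'^2$ and $\alpha_0\ge\gamma/(1+x')$. Therefore
$$1=\sum_j\alpha_j^2\ge\gamma^2\varphi(x')\ge1.$$
Equality forces $x'=x$, $\alpha=\alpha^*$, and $c_i=c_i^*$ for $i\ge1$. Then $s=\alpha_0^*$, so $c_{00}=1$. ∎

At leading order, all distinct non-root concepts have the same similarity $x^2$. HAS is decided by the corrections.

### B.2 Stationarity

Put $y_{it}=\frac12(F_i^{-1}+\bar F^{-1})\nu_i(t)e^{\sigma_i(t)}$. Differentiating gives $\partial\Phi/\partial\delta_{ij}=-\pi_ig_{ij}$, where
$$g_{ij}=1-\sum_{t\ge j}y_{it}+\mathbf 1[j\ge1]\frac{y_{i,j-1}}{b_j-1},\qquad\sum_i\pi_ig_{i0}=0.\tag{7}$$

**Lemma B.2 (Multipliers).** All $\|c_i\|=1$, and (4) holds with some $\lambda_i\asymp1$. For some $\Lambda>0$, the numbers $\eta_{it}=\pi_iy_{it}/(\Lambda\lambda_i)$, $t<i$, satisfy
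$$G_{ij}=G_{i0}+\sum_{t<j}\eta_{it}+\frac{\eta_{i,j-1}}{b_j-1}\qquad(1\le j\le i).\tag{8}$$
Also $\eta_{it}\lesssim1$ and $\eta_{i0}\asymp\eta_{i,i-1}\asymp1$. Finally,
$$\sigma_k(0)-\sigma_n(0)=\begin{cases}O(1),&k,n\ge1,\\ \log(\pi_n/\pi_k)+o(1),&k,n\ge2.\end{cases}\tag{9}$$

*Proof.* By Lemma B.1, all $\alpha_j$ are positive. The norm constraints involve disjoint variables, so Lagrange multipliers $\lambda_i'\ge0$ and $\Lambda$ exist, with
$$\pi_ig_{ij}=\lambda_i'G_{ij},\qquad\sum_{i\ge j}\lambda_i'G_{ij}^2=\Lambda,\qquad\lambda_i'(1-\|c_i\|^2)=0.$$
For $i\ge1$ we have $g_{i1}>g_{i0}$, so $\lambda_i'>0$. By (7), $\sum_i\lambda_i'G_{i0}=0$. Since $G_{i0}<0$ for $i\ge1$, also $\lambda_0'>0$. Thus all $\|c_i\|=1$.

Summing the second equation against $\alpha_j^2$ gives $\Lambda=\sum_i\lambda_i'$. Setting $\lambda_i=\lambda_i'/\Lambda$ proves (4), and (7) gives (8).

Lemma B.1 and (4) give $\lambda_j=\gamma^2/(1-x^2)^2+o(1)$ for $j\ge1$, and then $\lambda_0\asymp1$. Lemma B.1 and (8) give the bounds on $\eta$, as well as $\eta_{i0}=x/\alpha_0^*+o(1)$ for $i\ge2$. Solving the definition of $\eta_{i0}$ for $\sigma_i(0)$ and using $F_i/F_0=1+o(1)$ proves (9). ∎

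### B.3 Components along ancestors

**Lemma B.3 (Ancestor components).** Let $1\le j\le k\le L$.

(a) We have $0<G_{k1}<\dots<G_{kk}$ and $N_j/N_k\lesssim c_{kj}\lesssim N_j/N_k+\tau$.

(b) If $j<k$, then $\beta c_{kj}\lesssim(N_j+\beta/b_{j+1})\,c_{k,j+1}$.

(c) If $j<k$ and $\beta\le N_j\log b/K$, then $\beta c_{kj}\gtrsim\rho_j$.

*Proof.* The case $k=1$ follows from Lemma B.1. Fix $k\ge2$ and drop that index. For $0\le t<k$ put $E_t=e^{\sigma(t)-\sigma(0)}$. With $\tilde\eta=\eta_0/(1-1/b_1)\asymp1$, we have $\eta_t=\tilde\eta\,\nu(t)E_t$. For $1\le t<k$, equations (6) and (8) give
$$D_t:=\log\frac{E_t}{E_{t-1}}=\frac{b_t\,\delta_t}{b_t-1}-\frac{\delta_{t+1}}{b_{t+1}-1},\qquad G_{t+1}-G_t=\frac{\tilde\eta\,(E_t-E_{t-1})}{N_t}.\tag{10}$$
Recall that $\delta_t=\beta\alpha_t^2G_t$ and $\alpha_t\asymp1$.

**Step 1: Determine the signs.** We argue downward from $G_k>0$. Suppose $G_{t+1}>0$ and $D_t\le0$. The second identity in (10) gives $G_t\ge G_{t+1}$. The first then gives
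$$D_t\ge\beta G_{t+1}\big(\alpha_t^2-\alpha_{t+1}^2/(b-1)\big)>0,$$
a contradiction. Hence $D_t>0$. It follows that $G_t<G_{t+1}$ and $\delta_t>\delta_{t+1}/(2b_{t+1})>0$. As $\delta_k\asymp\beta$, this proves the ordering and the lower bound in (a).

**Step 2: Bound from above.** Now $E_t\ge1$, and (10) gives
$$D_t\le E_t-E_{t-1}\lesssim N_tG_{t+1},\qquad\delta_t\le D_t+2\delta_{t+1}/b_{t+1}.$$
This proves (b). The first bound also gives $E_t\lesssim N_t$, so $D_t\le\log E_t\lesssim\log b$. Iterating the second proves the upper bound in (a).

**Step 3: Bound from below.** Put $\psi_t=\beta G_t$, which is positive and increasing for $t\ge1$. Since $D_t\le2\psi_t$, we have $E_t\le e^{2L\psi_t}$. So (10) gives
$$\psi_{t+1}-\psi_t\lesssim(\beta/N_t)\,e^{2L\psi_t}.\tag{11}$$
By Lemma B.1, $G_k-G_{k-1}\asymp1$. Then (10) gives $E_{k-1}\gtrsim N_{k-1}\ge b$, and so $\psi_{k-1}\ge\log b/(3L)$.

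Suppose $\psi_j<\rho_j/(8L)$. Then $j<k-1$. We have $\rho_j\ge\log K$ and $\beta/N_j\le e^{-\rho_j}\log b$. By (11),
$$\psi_{j+1}\le\frac{\log b}{8L}+O\big(e^{-3\rho_j/4}\log b\big)\le\frac{\log b}{6L}.$$
For $t>j$ we have $\beta/N_t\le\log b/b$. So each later increment is $O(b^{-1/2}\log b)$ as long as $\psi_t\le\log b/(4L)$. By induction $\psi_{k-1}\le\log b/(4L)$, a contradiction. This proves (c). ∎

### B.4 Proof of Theorem 4.1(ii)–(iv) and Corollary 4.2

By Lemmas A.3, B.1 and B.2, the minimizer is a nested-simplex embedding with all $\|c_i\|=1$.

**Step 1: Decompose the gap.** Let $v$ be a descendant of $u$ at depth $k$. Let $w$ be off-branch at depth $n$, meeting $u$ at depth $t$. Write $\Omega=\langle a_u,a_v-a_w\rangle$. Using (6) to express $c_{k0}$ and $c_{n0}$, we get
$$\Omega=\frac{c_{i0}}{\alpha_0}\left[\frac{\sigma_k(0)-\sigma_n(0)}{\beta}+\frac{\alpha_1(c_{k1}-c_{n1})}{b_1-1}\right]+\sum_{j=1}^ic_{ij}c_{kj}-R,\tag{12}$$
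where
$$R=\sum_{j=1}^tc_{ij}c_{nj}-\frac{c_{i,t+1}c_{n,t+1}}{b_{t+1}-1}.$$

By Lemma B.3(a), the sum in $R$ is $O\big(N_t^2/(N_iN_n)+\tau/b+\tau^2\big)$. The subtracted term is $\gtrsim b_{t+1}N_t^2/(N_iN_n)$, so it absorbs the first of these three terms. Since $\tau/b\le1/\beta$, we obtain $R\le O(1/\beta+\tau^2)$.

Next use (9), together with $c_{i0}<0<c_{n1}$, $c_{k1}\lesssim c_{ki}$ and $c_{ii}\asymp1$. For some constant $\kappa_1>0$,
$$\beta\Omega\ge\kappa_1\beta c_{ki}-O\big(1+\log^2b/\beta\big).\tag{13}$$

**Step 2: Prove (ii).** Here $\beta c_{ki}\gtrsim\rho_i\ge\log K$ by Lemma B.3(c). If $\beta\le\sqrt b$, then $\rho_i\ge\frac12\log b$ and $\log^2b/\beta\le\log b/K$. If $\beta>\sqrt b$, then $\log^2b/\beta=o(1)$. In both cases the error in (13) is $o(\rho_i)$.

**Step 3: Prove (iv).** Here $\beta\ge Kb$, so the error in (13) is $O(1)$. By Lemma B.3(a), the main term is $\gtrsim\beta N_i/m\ge K$.

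**Step 4: Prove (iii).** Choose $k=L$, $n=L-1$ and $t=0$. By Lemma B.3(a,b),
$$\beta c_{Li}\lesssim(b^i+\beta/b)(b^{i+1-L}+\tau)=b^{2i+1-L}+b^i\tau+\beta b^{i-L}+\frac{\log b}{b}=o(1).$$
The same holds for $\beta c_{Lj}$ with $1\le j\le i$. Also $\beta c_{L-1,1}/b\lesssim\beta b^{1-L}+\log b/b=o(1)$. Equations (12) and (9) therefore give
$$\beta\Omega=-\frac{x}{\alpha_0^*}\log\frac{\pi_{L-1}}{\pi_L}+o(1),$$
which proves (iii).

**Step 5: Prove the corollary.** We have $\mu_u=\sum_{j\le|u|}\alpha_jh_{u_j}$, which gives the orthogonality. We have $a_{\rm root}=h_{\rm root}$ and $\alpha_0>0>c_{i0}$ for $i\ge1$, which gives the modality gap.

For $L\ge7$ we have $x<1/9$, so $\omega:=(\alpha_0^*/\alpha_1^*)^2=(1-x)/(1+x)$ lies in $(4/5,1)$. Take $u$ at depth $2$, a leaf $v$ below it, and a sibling $w$ of $u$. Up to $o(1)$,
$$\cos(\mu_u,\mu_v)=\sqrt{\frac{\omega+2}{\omega+L}}\le\sqrt{\frac38}<\frac9{14}\le\frac{\omega+1}{\omega+2}=\cos(\mu_u,\mu_w).\qquad∎$$

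### B.5 Proof of Theorem 4.1(i)

Let $\beta\le\frac14\log b$. All logits lie in $[-\beta,\beta]$, so $\sum_{t\ge1}y_{it}\le e^{2\beta}/b\le b^{-1/2}$. Also $y_{i0}\le1/\pi_i$. By (7), $g_{i0}=O(1)$ and $g_{ij}=1+O(b^{-1/2})$ for $j\ge1$.

**Step 1: Bound $\alpha_0$.** Jensen's inequality gives $\log\bar F\ge\sum_i\pi_i\log F_i$ and $\log F_i\ge\delta_{i0}$. Hence
$$\Phi\ge-\beta(1-\pi_0)\sqrt{1-\alpha_0^2}.$$
The point with $\alpha_1=1$, $c_{i1}=1$ for $i\ge1$, and all other coordinates zero has $\Phi\le-\beta(1-\pi_0)+\beta e^\beta/b$. So $1-\alpha_0^2\ge\frac12$ at the minimizer.

**Step 2: Exclude the finer levels.** The feasible set of $\delta$ is convex. It is the projection of the convex set on which $X=(\alpha_j^2)_j$ lies in the simplex and $\sum_j\delta_{ij}^2/X_j\le\beta^2$ for all $i$.

Thus, with $g$ held fixed, $(\alpha,c)$ maximizes $\sum_{i,j}\pi_ig_{ij}\alpha_jc_{ij}$. Maximizing over $c$ first shows that $X$ maximizes
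$$\sum_i\pi_i\Big(\sum_{j\le i}g_{ij}^2X_j\Big)^{1/2}.$$
Suppose the largest index $J$ with $X_J>0$ is at least $2$. Move a small mass $\zeta$ from $X_J$ to $X_1$. The term $i=1$ gains $\gtrsim\zeta$, and no term with $i<J$ decreases. The terms with $i\ge J$ have radicands $\gtrsim1$ by Step 1, so they change by $O(\zeta b^{-1/2})$. This contradicts maximality.

Hence $\alpha_j=0$ for $j\ge2$, and $\alpha_1>0$. Maximality in $c$ forces $\|c_i\|=1$ for $i\ge1$. By Lemma A.3(a), $A_i=G_{i0}\Delta_0+G_{i1}\Delta_1$, which depends only on $U_1$. ∎

## C Proof of Robust Emergence (Theorem 4.3)

Suppose the theorem fails for some $\theta$ and $f$. Take counterexamples of a fixed type with $\varepsilon\to0$. In this appendix, $o(1)$ refers to this sequence.

**Step 1: Extract a reference solution.** For each counterexample, minimize $\Phi$ on the balanced tree with the same $b_j$, $\pi$ and $\beta$. Pass to a subsequence on which $\alpha,c,G,\lambda,\eta$ converge, and use the same letters for their limits. We may also assume that the following limits exist:
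$$\iota_j=\lim\beta^{-1}\log N_j,\qquad\Gamma=\lim\beta^{-1}\big(\sigma_0(0)-\sigma_1(0)\big).$$
For large $K$, Lemma B.1 gives $\Gamma>0$ and $\iota_j\le Lr/K\le\alpha_j/2$. By Lemma B.2, the limits satisfy (4), with $\lambda_i>0$, $\eta_{i,i-1}>0$ and $G_{ij}=G_{i0}+\sum_{t<j}\eta_{it}$.

Put $S_i(t)=\sum_{j\le t}\alpha_jc_{ij}$ and $s=S_0(0)$. Before the limit, (9) and the definition of $\eta$ give
$$\sigma_i(t)=\sigma_1(0)+\log N_t+\log\eta_{it}+O(1)\qquad(t<i).$$
Together with Lemma B.1, this yields
$$S_i(i)=s+\iota_i,\qquad S_i(t)\le s+\iota_t-\Gamma\quad(t<i),\tag{14}$$
with equality whenever $\eta_{it}>0$. Taking limits in Theorem 4.1(ii) gives
$$\sum_{j\le i}c_{ij}c_{kj}-\sum_{j\le t}c_{ij}c_{nj}\ge\kappa/\theta.\tag{15}$$

**Step 2: Bound the optimal loss on the irregular tree.** Working down from the root, choose each $h_u$ uniformly among the unit vectors of $\mathbb R^{d-1}$ orthogonal to those of its ancestors. There are $b^{O(1)}$ nodes and $d/\log b\to\infty$. By concentration on the sphere and a union bound, some choice makes all other inner products $o(1)$.

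Fix $\zeta\in(0,1)$. Set $z_\ell=\sum_j\alpha_jh_{\ell_j}$ and, for $|u|=i$,
$$a_u=(1-\zeta)\sum_{j\le i}c_{ij}h_{u_j}+\frac{-\beta^{-1}\log p(u)-(1-\zeta)\iota_i}{\alpha_i}\,h_u.$$
The last coefficient is $\zeta\iota_i/\alpha_i+o(1)$, so eventually $\|a_u\|\le1$. Complete $a_u$ to a unit vector using the remaining coordinate.

The matched logits are exactly $\mathrm{PMI}+(1-\zeta)\beta s$. By (14), unmatched pairs meeting at depth $t$ have inner product at most $(1-\zeta)(s-\Gamma)+\iota_t+o(1)$. Their total $q\otimes p$-mass is at most $e^{-\beta(\iota_t-o(1))}$. Since $\zeta$ is arbitrary, Lemma A.1(c) gives $\min\mathcal E\le e^{-\beta(\Gamma-o(1))}$. The given approximate minimizers satisfy the same bound, and we work with them from now on.

**Step 3: Control the logits.** Put $\tilde s=\beta^{-1}\log F_{\rm root}\in[-1,1]$. Lemma A.1(b) gives
$$\langle A_i,Z\rangle=\tilde s+\iota_i+o_P(1),\qquad\beta^{-1}\log F_{U_i}=\tilde s+o_P(1).\tag{16}$$
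For $t<i$, let primes denote an independent continuation of the path from $U_t$. Then $U'_{t+1}\ne U_{t+1}$ with probability $1-o(1)$. By Lemma A.1(a),
$$\pi_i\,\mathbb E\Big[\mathbf 1[U'_{t+1}\ne U_{t+1}]\,p(U_t)\,e^{\beta\langle A_i,Z'\rangle}/F_{U_i}\Big]\le2\mathcal E.$$
Markov's inequality now gives
$$\langle A_i,Z'\rangle\le\tilde s+\iota_t-\Gamma+o_P(1).\tag{17}$$

**Step 4: Apply the certificate.** Inner products are bounded, so we may take expectations in (16) and (17). In particular, the slacks
$$R_{it}=\tilde s+\iota_t-\Gamma-\mathbb E\langle A_i,M_t\rangle$$
are at least $-o(1)$. Since $Y_i=G_{i0}M_i+\sum_{t<i}\eta_{it}(M_i-M_t)$,
$$\sum_i\lambda_i\mathbb E\langle A_i,Y_i\rangle=\sum_i\lambda_i\Big[G_{i0}(\tilde s+\iota_i)+\sum_{t<i}\eta_{it}(\iota_i-\iota_t+\Gamma)\Big]+\sum_{i,t}\lambda_i\eta_{it}R_{it}+o(1).$$
By (4), we may replace $\tilde s$ by $s$ in the first sum. By (14), each bracket then equals $\sum_jG_{ij}\alpha_jc_{ij}=1$.

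Lemma A.2 bounds the left side by $1$. Hence it tends to $1$, and
$$\mathbb E\|A_i-Y_i\|^2\to0,\qquad R_{i,i-1}\to0.\tag{18}$$

**Step 5: Identify the inner products.** Fix $j\ge1$ and continue the path independently from $U_{j-1}$. The bounded variable $\langle A_j,Z'\rangle$ satisfies the upper bound (17), and by (18) its mean attains that bound up to $o(1)$. So it equals $\tilde s+\iota_{j-1}-\Gamma+o(1)$ in $L^2$.

Conditional expectation gives the same estimate for $\langle A_j,M'_j\rangle$ and $\langle A_j,M_{j-1}\rangle$. Subtracting, and using (16) and (14), we obtain in $L^2$
$$\langle A_j,\Delta'_j\rangle\to0,\qquad\langle A_j,\Delta_j\rangle\to\iota_j-\iota_{j-1}+\Gamma=\alpha_jc_{jj}.\tag{19}$$

By (18), we may replace $A_j$ by $Y_j$ in (19). Subtract from $\langle Y_j,\Delta_j'\rangle$ its conditional expectation given $U_j'$. What remains is $G_{jj}\langle\Delta_j,\Delta'_j\rangle$, which therefore tends to zero in $L^2$. With $\Sigma_j=\mathbb E[\Delta_j\Delta_j^\top\mid U_{j-1}]$, this says $\mathbb E\|\Sigma_j\|_F^2\to0$.

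Let $X$ be any bounded random vector that is conditionally independent of $U_j$ given $U_{j-1}$. Then
$$\mathbb E\langle X,\Delta_j\rangle^2=\mathbb E\,X^\top\Sigma_jX\to0.$$
So distinct increments are asymptotically orthogonal, both along one path and across two paths after they separate. Now (19) gives $\|\Delta_j\|^2\to\alpha_j^2$ for $j\ge1$. The same holds for the deterministic $\Delta_0$, because the mean squares sum to one.

For a triplet of type $(i,k,n,t)$, (18) therefore gives, in probability,
$$\langle A_i,A_k\rangle\to\sum_{j\le i}c_{ij}c_{kj},\qquad\langle A_i,A'_n\rangle\to\sum_{j\le t}c_{ij}c_{nj}.$$
The node $U_n'$ is off-branch for $U_i$ with probability tending to one. By (15), this contradicts the choice of the sequence. ∎

## D Proof of the Closed-Form Minimizer (Theorem 4.4)

**Step 1: Check the candidate.** The left side of (2) is continuous in $\xi$ and negative at $\xi=0$. At $\xi=\frac12$ it equals $(m/2-1)(m-1)>1$, because $m\ge4$. Fix a solution $\xi\in(0,\frac12)$. Then $1=B_0<B_1<\dots<B_L$, so $W_j>0$ for $j\ge1$.

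Telescoping gives
$$\sum_{j=1}^in_jB_j=(1-2\xi)(N_i^2-1)+2\xi(N_i-1),$$
and substitution in (3) gives $\|c_i\|=1$.

In this appendix, put $\gamma=s/(1-\xi)$. Then $\alpha_jc_{ij}=\gamma(n_j/N_i-\xi\mathbf 1[j=0])$. By (6), the candidate satisfies
$$\langle a_u,z_\ell\rangle=\gamma\big(\mathbf 1[u,\ell\text{ matched}]-\xi\big).\tag{20}$$

**Step 2: Build the certificate.** We have $G_{ij}=(1/N_i-\xi\mathbf 1[j=0])B_j/(s(1-\xi))$, which is strictly increasing in $j$. Solving (8) recursively therefore defines numbers $\eta_{it}>0$.

Define $W_0$ by $\sum_{i=0}^LW_i(1/N_i-\xi)=0$. By (2),
$$(1-\xi)W_0=1+\sum_{i\ge1}\frac{W_i(\xi-1/N_i)}{N_i}>1-\sum_{i\ge1}\frac{W_i}{N_i^2}=1-B_1^{-2}>0.$$
Apply the identity $(y-\xi)^2=(\xi-y)(1-y)+(1-\xi)(y-\xi)$ at $y=1/N_i$. It gives $\sum_{i\ge0}W_i(1/N_i-\xi)^2=1$. Also $\sum_{i\ge j}W_i/N_i^2=B_j^{-2}$ for $j\ge1$.

Thus $\lambda_i=s^2(1-\xi)^2W_i$ satisfies the last two conditions of (4). The first follows by summing the second against $\alpha_j^2$.

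Draw the path of Section A.2 from the *uniform* distribution on leaves, whatever $P$ is. By (5) and (8),
$$Y_i=G_{i0}M_i+\sum_{t<i}\eta_{it}(M_i-\widetilde M_t).\tag{21}$$
For the candidate, $A_i=Y_i$. Taking inner products with $A_i$ and using (20) and (4) gives $\gamma\sum_{i,t}\lambda_i\eta_{it}=1$.

**Step 3: Identify every limit point.** The candidate's image embeddings form a basis of $\mathbb R^m$. So there are $r_u\in\mathbb R^m$ with $\langle r_u,z_\ell\rangle$ equal to $\mathrm{PMI}$ on matched pairs and zero otherwise. For fixed $\zeta\in(0,1)$ and large $\beta$, complete $(1-\zeta)a_u+r_u/\beta$ to a unit vector using the direction $e$. Lemma A.1(c) then gives $\min\mathcal E\le e^{-\beta(\gamma-o(1))}$.

Take a limit point of global minimizers as $\beta\to\infty$. By Lemma A.1(a,b), its matched inner products share a value $\tilde s$, and its unmatched inner products are at most $\tilde s-\gamma$. By (21) and (4),
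$$\sum_i\lambda_i\mathbb E\langle A_i,Y_i\rangle\ge\gamma\sum_{i,t}\lambda_i\eta_{it}=1.$$
Lemma A.2 forces equality and $A_i=Y_i$. Since all $\lambda_i\eta_{it}>0$, every unmatched inner product equals $\tilde s-\gamma$. Moreover $1=\langle A_0,Y_0\rangle=G_{00}\tilde s$, so $\tilde s=s$. By Lemma A.3(b), the limit point is the candidate, up to an orthogonal map. Compactness gives convergence.

**Step 4: Verify HAS.** By (21), $a_u$ is a linear combination of image embeddings whose coefficients sum to $G_{i0}$. The coefficients are negative outside the subtree of $u$. Inside it they are equal, with some total $\omega$.

By (20), for any node $v$, the inner product $\langle a_u,a_v\rangle$ equals $-\gamma\xi G_{i0}=T_i$ plus $\gamma$ times the total coefficient below $v$. Taking $v=u$ gives $\gamma\omega=1-T_i$, which is positive because $\xi<\frac12$. A descendant at depth $k$ has total coefficient $\omega N_i/N_k$, and an off-branch node has a negative total. This proves the stated formula and inequalities. They are strict, so HAS holds at all global minimizers for sufficiently large $\beta$. ∎
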